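# Averaged Linear Stochastic Approximation: How Far Does One Coin Toss Go?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the main theorem of Lakshminarayanan and Szepesvári (2018), a finite-time bound on the mean squared error of linear stochastic approximation with a constant stepsize and iterate averaging. We give the initial error a random sign, which centers every iterate, and then bound the sum of the errors by a single induction on the horizon. The recursion is never unrolled, no product of random matrices is estimated, and no last-iterate bound is needed. The proof uses the original assumptions, covers the whole original range of stepsizes, and gives a smaller constant. With a biased coin it gives a constant that cannot be improved.

## 1 Introduction

Least-squares regression and temporal-difference learning both seek the solution $\theta_*$ of a linear system $A\theta=b$ from independent, unbiased observations $(A_t,b_t)$ of its coefficients. *Linear stochastic approximation* (LSA) with a constant stepsize $\alpha>0$ and the averaging of Ruppert [10] and Polyak and Juditsky [9] computes

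$$\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}),\qquad \hat\theta_t=\frac1{t+1}\sum_{i=0}^t\theta_i .\tag{1}$$

Bach and Moulines [1] analyzed this method for least squares. Lakshminarayanan and Szepesvári [6, Theorem 1] treated every matrix $A$ whose eigenvalues have positive real parts. Assuming only second moments, they bounded the mean squared error (MSE) of $\hat\theta_t$ by $C/(t+1)+C'/(t+1)^2$, with explicit constants.

Two kinds of correlation complicate the analysis. The iterates are correlated with each other, and within a single update the multiplicative noise is correlated with the additive noise. The proof in [6] expands each iterate into products of random matrices and establishes a four-part lemma about these products. It then estimates a double sum of correlations, bounds each individual iterate, and sums the bounds. The other analyses that we know also rest on separate estimates for the unaveraged iterates (Section 5).

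In this paper we ask how much of this work is needed. Our results are as follows:

1. **A Short Proof** (Section 3): We prove the theorem of [6] at full strength (Theorem 1). The argument consists of one induction (Appendix A.2) and one coin toss (Appendix A.3), and invokes no result from the literature on LSA.

2. **The Exact Constant** (Section 3): Biasing the coin removes a factor of two from the leading term (Corollary 2). The resulting constant is attained for all values of the two stability parameters in the bound (Theorem 3).

3. **The Role of Independence** (Section 4): The cancellation behind the proof cannot be replaced by an estimate that uses only conditional means and variances (Proposition 4).

The last two items are complements, and the proof of Theorem 1 does not use them.

**Notation:** We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for both the Euclidean and the spectral norm. For invertible $U$, let $\kappa(U)=\|U\|\|U^{-1}\|$. The least eigenvalue of a symmetric matrix is denoted by $\lambda_{\min}$. As in [6], *Hurwitz* means that all eigenvalues lie in the open right half-plane. A random vector is *centered* if its mean is zero, and a *random sign* is uniform on $\{-1,1\}$.

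## 2 Problem Setup and Examples

We study (1) from a fixed starting point $\theta_0\in\mathbb R^d$, under the hypotheses of [6].

**Assumption 1.**

1. The pairs $(A_t,b_t)\in\mathbb R^{d\times d}\times\mathbb R^d$, $t\ge1$, are i.i.d. with mean $(A,b)$, and $A$ is Hurwitz.
2. There are finite constants with $\mathbf E\|A_t-A\|^2\le\sigma_A^2$ and $\mathbf E\|b_t-b\|^2\le\sigma_b^2$.

Within a pair, $A_t$ and $b_t$ may be arbitrarily dependent. Let $\theta_*=A^{-1}b$ and $e_0=\theta_0-\theta_*$. The noise at the solution, $b_t-A_t\theta_*=(b_t-b)-(A_t-A)\theta_*$, is centered and satisfies

$$\sigma^2\doteq\mathbf E\|b_t-A_t\theta_*\|^2\le2\left(\sigma_A^2\|\theta_*\|^2+\sigma_b^2\right).\tag{2}$$

Fix any invertible $U\in\mathbb R^{d\times d}$ such that $B=U^{-1}AU$ has $B+B^\top$ positive definite. With $B_t=U^{-1}A_tU$, the stochastic and deterministic stability parameters of [6] are

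$$\rho_s=\lambda_{\min}\left(B+B^\top-\alpha\,\mathbf E[B_1^\top B_1]\right),\qquad \rho_d=\lambda_{\min}\left(B+B^\top-\alpha B^\top B\right).$$

Such a $U$ always exists, and the stepsizes with $\rho_s>0$ form a nonempty interval $(0,\alpha_U)$. Appendix A.1 verifies both facts. The threshold in [6] is chosen to ensure $\rho_s>0$, so this interval contains all the stepsizes allowed there.

The two parameters describe a single update. Let $G_t=I-\alpha B_t$ and $G=\mathbf E[G_t]$. Multiplying out $G_t^\top G_t$ and $G^\top G$ gives

$$\mathbf E\|G_tx\|^2\le(1-\alpha\rho_s)\|x\|^2\quad(x\in\mathbb R^d),\qquad \|G\|^2=1-\alpha\rho_d .\tag{3}$$

Since $\|Gx\|^2\le\mathbf E\|G_tx\|^2$, we have $0<\alpha\rho_s\le\alpha\rho_d\le1$ for $\alpha\in(0,\alpha_U)$.

**Example 1** (TD(0) and least squares; see [6, Theorem 5(i)])**.** Let $A_t=\phi_t(\phi_t-\gamma\phi_t')^\top$ with $0\le\gamma<1$ and $\|\phi_t\|\le L$. Suppose that $\phi_t$ and $\phi_t'$ have the same positive definite second-moment matrix $\Sigma$. Put $u=\langle\phi_t,x\rangle$ and $u'=\langle\phi'_t,x\rangle$. For $\alpha\le1/L^2$,

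$$2\langle x,A_tx\rangle-\alpha\|A_tx\|^2\ge2u(u-\gamma u')-(u-\gamma u')^2=u^2-\gamma^2u'^2 .$$

Taking expectations shows that $U=I$ is allowed and that $\rho_s\ge(1-\gamma^2)\lambda_{\min}(\Sigma)>0$. Least squares is the case $\gamma=0$.

## 3 Instance Dependent Bounds

In the coordinates given by $U$, the error $z_t=U^{-1}(\theta_t-\theta_*)$ obeys

$$z_t=G_tz_{t-1}+\xi_t,\qquad \xi_t\doteq\alpha U^{-1}(b_t-A_t\theta_*),\tag{4}$$

where the pairs $(G_t,\xi_t)$ are i.i.d. and $\xi_t$ is centered. Squaring the first step produces the cross term $\mathbf E\langle G_1z_0,\xi_1\rangle$, which in general is not zero. It is, however, *linear* in $z_0$, so it vanishes when $z_0$ is random, centered and independent of the data. In that case $z_1$ is centered as well. The class of centered starting points is therefore preserved by an update, which makes it suitable for an induction.

Now separate $z_0$ from the rest of the sum in $\mathbf E\|z_0+\dots+z_t\|^2$. The terms that involve $z_0$ contribute at most $\frac{1+q}{1-q}\mathbf E\|z_0\|^2$, where $q=\|G\|$. What remains is the same problem, one step shorter, started from $z_1$. Apart from the new noise, that step reduces the second moment by at least $\alpha\rho_s\mathbf E\|z_0\|^2$. The induction thus closes with the ratio of these two coefficients:

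$$c\doteq\frac{1+q}{1-q}\cdot\frac1{\alpha\rho_s}=\frac{(1+q)^2}{\alpha^2\rho_d\rho_s},\qquad q=\sqrt{1-\alpha\rho_d}\in[0,1).\tag{5}$$

Finally, a fixed initial error becomes centered when it is multiplied by a random sign. With probability $1/2$ this leaves the run unchanged, so it costs at most a factor of two. These steps, written out in Appendices A.2 and A.3, give the following result.

**Theorem 1.** Let Assumption 1 hold and let $U$ be as in Section 2. For every $\alpha\in(0,\alpha_U)$ and every $t\ge0$,

$$\mathbf E\|\hat\theta_t-\theta_*\|^2\;\le\;2c\,\kappa(U)^2\,\frac{\|e_0\|^2+t\alpha^2\sigma^2}{(t+1)^2}\;\le\;\nu\left\{\frac{\|e_0\|^2}{(t+1)^2}+\frac{v^2}{t+1}\right\},\tag{6}$$

where $\nu=\left(1+\frac4{\alpha\rho_d}\right)\frac{2\kappa(U)^2}{\alpha\rho_s}$ and $v^2=2\alpha^2(\sigma_A^2\|\theta_*\|^2+\sigma_b^2)$.

The rightmost expression is exactly the bound of [6, Theorem 1]. The factor $2$ in the middle expression comes from using a fair coin. When one of the two sources of error dominates, a biased coin does better.

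**Corollary 2.** Under the same conditions,

$$\mathbf E\|\hat\theta_t-\theta_*\|^2\le c\,\kappa(U)^2\,\frac{\left(\|e_0\|+\alpha\sigma\sqrt t\right)^2}{(t+1)^2}.$$

The next result shows that the coefficients of $\|e_0\|$ and $\sigma$ are both best possible in terms of $\alpha$, $\rho_s$ and $\rho_d$.

**Theorem 3** (Lower Bound)**.** Prescribe any values $\alpha>0$, $0<\rho_s\le\rho_d\le1/\alpha$ and $\sigma\ge0$. There is an instance with $d=1$ and $U=1$ that satisfies Assumption 1, has these parameters, and for every $\theta_0$ obeys

$$\lim_{t\to\infty}t\,\mathbf E(\hat\theta_t-\theta_*)^2=c\,\alpha^2\sigma^2 .$$

If $\sigma=0$, it also obeys $\lim_{t\to\infty}t^2\,\mathbf E(\hat\theta_t-\theta_*)^2=c\,e_0^2$.

The lower bound in [6, Theorem 2] uses deterministic matrices, for which $\rho_s=\rho_d$. Theorem 3 also covers $\rho_s\ll\rho_d$, where the multiplicative noise brings the method close to instability.

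## 4 The Role of Independence

One might try to avoid the coin by bounding the cross term with the Cauchy–Schwarz inequality, conditionally on the past. Such an argument would apply to martingale difference noise, an extension suggested in [6, Section 2]. But the bound (6) does not hold in that generality.

**Proposition 4.** If the i.i.d. condition is replaced by the requirement that $A_t-A$ and $b_t-b$ be martingale differences with constant conditional variances, then the MSE can exceed the right-hand side of (6) by an arbitrarily large factor, even though $\rho_s>0$.

*Proof.* Let $d=1$, $\alpha=U=1$, $\theta_0=0$ and $0<r<1$. Given independent random signs $\varepsilon_t$, set $A_t=1-r\varepsilon_t$ and $b_t=\varepsilon_1\cdots\varepsilon_t$. Conditionally on the past, these have means $1$ and $0$ and variances $r^2$ and $1$. Thus $\theta_*=0$, $\rho_d=1$, $\rho_s=1-r^2$ and $\nu v^2=20/(1-r^2)$.

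The recursion $\theta_t=r\varepsilon_t\theta_{t-1}+b_t$ has the solution $\theta_t=(1+r+\dots+r^{t-1})b_t$. The $b_t$ are orthonormal, so $t\,\mathbf E\hat\theta_t^2\to(1-r)^{-2}$. The ratio of this limit to $\nu v^2$ is $\frac{1+r}{20(1-r)}$, which is unbounded as $r\to1$. $\square$

The stepsize in this example lies below the threshold $2/(1+r^2)$ of [6, Lemma 10]. The rate is still $O(1/t)$; what fails is the constant.

## 5 Related Work

**The original proof:** The statement of the bound, the parameters $\rho_s$ and $\rho_d$, and the change of coordinates are taken from Lakshminarayanan and Szepesvári [6]. So is the idea of bounding correlations over time by powers of $\|G\|$. Lemma 5 below, followed by the coin toss, replaces their unrolled recursion, their Lemmas 7 and 8, and their Theorem 9.

**Bias–variance decompositions:** Analyses of least squares commonly split the error into a noiseless run and a run started at $\theta_*$, and study each separately [1, 2, 4]. The closest to ours is the simplified proof of Jain et al. [4]. They already use the fact that the run started at $\theta_*$ stays centered, so that its cross term vanishes. By the parallelogram law, averaging over our random sign yields exactly the sum of the bias and variance terms. The difference is that both terms now belong to one centered process, and one induction bounds its partial sums directly. Kobeissi and Berthier [5] combine the usual decomposition with a further expansion of the noise, and obtain bounds on the value error of TD(0) that do not depend on the conditioning.

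**Summation by parts:** Mou et al. [7], Durmus et al. [3] and Samsonov et al. [11] write $A(\hat\theta_t-\theta_*)$ as a boundary term plus a martingale. The most elementary MSE bound of this kind that we know is [11, Theorem 1]. Both terms involve the unaveraged iterates, so that proof also needs a last-iterate bound, which rests on the stability of random matrix products. This approach yields finer leading terms and high-probability estimates, which we do not pursue. Patil et al. [8] give a bound similar to (6) for tail-averaged TD(0).

**The two tools:** Symmetrization by a random sign is a classical device. So is first-step analysis of the second moment of a sum along a Markov chain, as in Sobel's work on the variance of returns [12]. We have not seen them combined to analyze averaged LSA.

**Conclusion:** The finite-time bound for averaged LSA is easier to prove for all centered starting points at once than for one fixed starting point. For that class it follows by induction from the one-step estimates (3), and a coin toss transfers it to any fixed start. With a biased coin, the argument gives the optimal constant.

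## A Proofs for Section 3

### A.1 Existence of $U$ and $\alpha_U$

For completeness we recall Lyapunov's construction. Since $A$ is Hurwitz, $H=\int_0^\infty e^{-uA}e^{-uA^\top}du$ converges and is symmetric positive definite. Integrating the derivative of the integrand gives $AH+HA^\top=I$. For $U=H^{1/2}$ we obtain $B+B^\top=U^{-1}(AH+HA^\top)U^{-1}=H^{-1}$, which is positive definite.

For any $U$ as in Section 2, $\rho_s$ is a continuous, nonincreasing function of $\alpha$. It is positive at $0$ and tends to $-\infty$ as $\alpha\to\infty$. Hence $\{\alpha>0:\rho_s>0\}=(0,\alpha_U)$ for some $\alpha_U>0$.

### A.2 Error bound for a centered start

Fix $\alpha\in(0,\alpha_U)$ and let $w^2=\mathbf E\|\xi_1\|^2$.

**Lemma 5.** Start (4) from any centered, square-integrable $z_0$ that is independent of the data. Then, for all $t\ge0$,

$$\mathbf E\|z_0+\dots+z_t\|^2\le c\left(\mathbf E\|z_0\|^2+tw^2\right).$$

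*Proof.* We use induction on $t$, for all such $z_0$ simultaneously. The case $t=0$ holds because $c\ge1$.

Let $t\ge1$. By independence, $\mathbf E\langle G_1z_0,\xi_1\rangle=\langle\mathbf Ez_0,\mathbf E[G_1^\top\xi_1]\rangle=0$. Hence (3) gives

$$\mathbf E\|z_1\|^2\le(1-\alpha\rho_s)\,\mathbf E\|z_0\|^2+w^2.\tag{7}$$

Each pair $(G_j,\xi_j)$ is independent of $(z_0,z_{j-1})$, so every $z_j$ is square-integrable and $\mathbf E[z_j\mid z_0]=G^jz_0$. In particular, $z_1$ is centered. It is also independent of the remaining data $(G_j,\xi_j)_{j\ge2}$, so the induction hypothesis applies to $z_1+\dots+z_t$. Using $\|G\|=q$ and $1+2\sum_{j\ge1}q^j=c\,\alpha\rho_s$, and then (7), we get

$$\begin{aligned}
\mathbf E\|z_0+\dots+z_t\|^2
&=\mathbf E\|z_0\|^2+2\sum_{j=1}^t\mathbf E\langle z_0,G^jz_0\rangle+\mathbf E\|z_1+\dots+z_t\|^2\\
&\le c\,\alpha\rho_s\,\mathbf E\|z_0\|^2+c\left(\mathbf E\|z_1\|^2+(t-1)w^2\right)\\
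&\le c\left(\mathbf E\|z_0\|^2+tw^2\right).\qquad\square
\end{aligned}$$

### A.3 The case of a fixed start

*Proof of Theorem 1.* Let $S_t(x)$ denote $z_0+\dots+z_t$ when (4) is started from the fixed vector $x$. Apply Lemma 5 to $z_0=\varepsilon x$, where $\varepsilon$ is a random sign independent of the data:

$$\tfrac12\mathbf E\|S_t(x)\|^2+\tfrac12\mathbf E\|S_t(-x)\|^2\le c\left(\|x\|^2+tw^2\right).$$

Drop the second term and take $x=U^{-1}e_0$. The first inequality in (6) follows, since

$$(t+1)(\hat\theta_t-\theta_*)=US_t(x),\qquad\|x\|\le\|U^{-1}\|\|e_0\|,\qquad w\le\|U^{-1}\|\alpha\sigma.\tag{8}$$

The second holds because $c\le4/(\alpha^2\rho_d\rho_s)$ by (5), and $\alpha^2\sigma^2\le v^2$ by (2). $\square$

### A.4 The exact constant

*Proof of Corollary 2.* Let $0<p<1$. Independently of the data, let $z_0$ equal $x$ with probability $p$ and $-\frac p{1-p}x$ otherwise. Then $z_0$ is centered and $\mathbf E\|z_0\|^2=\frac p{1-p}\|x\|^2$. Apply Lemma 5, keep only the first outcome, and divide by $p$:

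$$\mathbf E\|S_t(x)\|^2\le c\left(\frac{\|x\|^2}{1-p}+\frac{tw^2}p\right).$$

The infimum of the right-hand side over $p$ is $c(\|x\|+w\sqrt t)^2$. Now use (8). $\square$

*Proof of Theorem 3.* Let $\varepsilon_t,\varepsilon_t'$, $t\ge1$, be independent random signs. With $q=\sqrt{1-\alpha\rho_d}$, set

$$G_t=q+\sqrt{\alpha(\rho_d-\rho_s)}\,\varepsilon_t,\qquad A_t=\frac{1-G_t}\alpha,\qquad b_t=\sigma\varepsilon_t'.$$

Then $A=(1-q)/\alpha>0$, $\theta_*=0$, $(\mathbf EG_t)^2=1-\alpha\rho_d$ and $\mathbf EG_t^2=1-\alpha\rho_s$. The instance therefore has the prescribed parameters.

The moments $m_i=\mathbf E\theta_i^2$ satisfy $m_i=(1-\alpha\rho_s)m_{i-1}+\alpha^2\sigma^2$, and $\mathbf E[\theta_i\theta_j]=q^{j-i}m_i$ for $j>i$. Consequently,

$$(t+1)^2\,\mathbf E\hat\theta_t^2=\sum_{i=0}^tk_{t-i}\,m_i,\qquad k_n\doteq1+2\sum_{j=1}^nq^j\;\uparrow\;c\,\alpha\rho_s .$$

Since $m_i\to\alpha\sigma^2/\rho_s$, the sum divided by $t+1$ converges to the product of the two limits, which is $c\,\alpha^2\sigma^2$. If $\sigma=0$, then $\sum_{i\ge0}m_i=e_0^2/(\alpha\rho_s)$, and by monotone convergence the sum itself tends to $c\,e_0^2$. $\square$
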